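# On the Sample Complexity of SGD for Orthogonal Patterns: Linear After One Epoch, Quadratic at Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized convolutional networks can memorize their training data, yet stochastic gradient descent (SGD) usually finds networks that generalize. Brutzkus & Globerson (2020) studied this for images made of $n$ orthogonal patches of dimension $d>n$. They proved that $O(d^2\log d)$ examples give zero test error if the algorithm has a property called Pattern Statistics Inductive Bias (PSI). For SGD, they supported this property by experiments and a two-point analysis. We remove the PSI assumption and determine the dependence on $d$ for the same network and loss. One epoch of SGD gives zero test error with $O(\min\{\sqrt{nd},n^2\})\le O(d)$ examples, for every label-independent distribution of spurious patterns. SGD run to a global minimum gives zero test error with $O(nd)\le O(d^2)$ examples. Both bounds are tight in $d$. On the two distributions for which the PSI constants were measured, $O(n\log n)$ examples suffice, and we prove that one epoch of SGD satisfies PSI with a polylogarithmic constant.

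## 1 Introduction

Convolutional neural networks (CNNs) are usually trained with many more channels than they need. Such networks have global minima with very different test errors, so a generalization guarantee must depend on the training algorithm. Guarantees of this kind are difficult to obtain because ReLU and max pooling make the training dynamics nonlinear.

The orthogonal patterns problem of Brutzkus & Globerson (2020) isolates this difficulty. An image has one patch that determines its label and $n-1$ irrelevant patches. The network has VC dimension exponential in the filter dimension $d$. Nevertheless, their main theorem shows that an algorithm satisfying PSI reaches zero test error with $O(d^2\log d)$ examples. They prove PSI only for gradient descent on two training points. This leaves open whether SGD has the guarantee, and how many examples it needs.

We answer both questions for SGD with batch size one and small initialization. Our main result is that one epoch on $O(\min\{\sqrt{nd},n^2\})$ examples produces a network that classifies every input correctly. The network needs $O(n)$ channels and may have arbitrarily many more. The irrelevant patches may be arbitrarily correlated with one another. When their frequencies are balanced, the bound becomes $O(n\log n)$, and we also prove PSI itself.

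The proof uses the noise of SGD. A spurious pattern can prevent a filter from learning the discriminative one by winning the max pooling. Each time it wins, however, its weight takes a step of a random walk, and a negative weight never recovers. A pattern that occurs $t$ times therefore obstructs the filter only $O(\sqrt t)$ times in expectation. As a result, many filters that start as spurious detectors become useful.

We then follow SGD to zero hinge loss and prove zero test error with $O(nd)$ examples. The gap between the two bounds is real. Some distributions require $\Omega(d)$ examples after one epoch, and others require $\Omega(d^2)$ at convergence. Between these sizes, a single run can be perfect after its first epoch and make errors at its global minimum.

## 2 Related Work

Our starting point is Theorem 6.1 of Brutzkus & Globerson (2020), and we use their model and detection ratios. The closest unconditional result that we know is in their later paper (Brutzkus & Globerson, 2021). For uniformly sampled spurious patterns and more than $8d^3$ channels, it gives test error $O(\sqrt{d/m})$ from $m$ examples. Its algorithm trains the filters and then fits the output layer on fresh data. That analysis tracks "lucky" filters, which prefer the discriminative pattern at initialization. We use the observation that this preference persists, and we count the additional filters that acquire it during training.

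Yu et al. (2019) study SGD with a linear loss and spherically distributed irrelevant patches. They prove perfect accuracy after a number of steps exponential in the number of patches. The comparison between linear growth of the signal and diffusive growth of the noise appears in their work, and Lemma A.2 is a version of its noise estimate. Our potential function for late training extends the norm recursion of the Perceptron proof (Novikoff, 1962), which Brutzkus et al. (2018) applied to networks trained with the hinge loss.

Other works show that gradient noise can drive parameters to inactive states (HaoChen et al., 2021; Chen et al., 2023) or suppress irrelevant inputs (Beneventano et al., 2024). Our argument quantifies a related effect for max pooling.

## 3 The Orthogonal Patterns Problem

**Data Generating Distribution:** Let $p_1,\dots,p_d$ be orthonormal and let $2\le n<d$. If there are fewer patterns than dimensions, $d$ can be taken to be their number. The patterns with indices in $\mathcal P_s=\{3,\dots,d\}$ are *spurious*. For $A\subseteq\mathcal P_s$ of size $n-1$, the input $x(A,y)$ consists of the patterns in $A$ together with $p_1$ if $y=1$, or $p_2$ if $y=-1$. Their positions are arbitrary.

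The label $y$ is uniform on $\{\pm1\}$. The set $A$ has an arbitrary distribution and is independent of $y$. This is the construction of Brutzkus & Globerson (2020) with the same sampling procedure in both classes. Their conditional theorem uses only that each spurious pattern is individually uncorrelated with $y$, whereas our analysis of SGD uses independence.

Put $q=\max_{l}\mathbb P(l\in A)$. We call the distribution *balanced* if $q\le3n/d$. Both distributions on which they measure the PSI constants are balanced. In $\mathcal D_u$ the set $A$ is uniform. In $\mathcal D_{vc}$ we have $d=2n$, and $A$ contains a random member of each of $n-1$ fixed pairs.

**Neural Architecture:** Write $(s)_+=\max\{s,0\}$. The network has $2k$ filters and output
$$N_W(x)=\sum_{j=1}^k\Big[\max_{p\in x}(w^{(j)}\cdot p)_+-\max_{p\in x}(u^{(j)}\cdot p)_+\Big].$$

**Training Algorithm:** We run SGD with batch size one and learning rate $\eta$ on the hinge loss $(1-yN_W(x))_+$, using $m$ IID examples. Each epoch visits every example once. The visiting orders are independent of the data and the initialization, as with cyclic order or random reshuffling. A step is an *update* if $yN_W(x)<1$ and is *skipped* otherwise.

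Fix a confidence parameter $\delta\in(0,1/2]$. The initial weights are IID $\mathcal N(0,\sigma_g^2)$, and we assume throughout that
$$0<\sigma_g\le\eta\big/\sqrt{32\log(8kd/\delta)}.\tag{1}$$
The two-point analysis of Brutzkus & Globerson (2020) also takes $\sigma_g\ll\eta$. The letter $C$ denotes sufficiently large absolute constants, which may differ between occurrences.

**Detection Ratios:** For $i\in\mathcal P_s\cup\{1\}$, consider the $w$-filters whose largest dot product with a pattern in $\mathcal P_s\cup\{1\}$ is positive and is attained at $p_i$. Let $M_w^+(i)$ be the sum of these dot products. Define $M_u^+(i)$ in the same way, and define $M_w^-(i),M_u^-(i)$ using $\mathcal P_s\cup\{2\}$. The *detection ratios* are $M_u^+(i)/M_w^+(1)$ and $M_w^-(i)/M_u^-(2)$. Set
$$\Delta=\max\left\{\sum_i\frac{M_u^+(i)}{M_w^+(1)},\ \sum_i\frac{M_w^-(i)}{M_u^-(2)}\right\}.$$
Every positive input satisfies $N_W(x)\ge M_w^+(1)-\sum_iM_u^+(i)$, and a symmetric inequality holds for negative inputs. Thus $\Delta<1$ implies that every input $x(A,y)$ is classified correctly.

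## 4 PSI Alone Cannot Give a Subquadratic Bound

Let $s_i=\frac1m\sum_{t=1}^m y_t\mathbb 1\{p_i\in x_t\}$. An algorithm satisfies $(b,c,\delta)$-PSI if, for every $m$ above a constant, with probability at least $1-\delta$ all its detection ratios obey
$$\frac{M_u^+(i)}{M_w^+(1)}\le b\Big(-\frac{s_i}{s_1}\Big)_++\frac c{\sqrt m},\qquad \frac{M_w^-(i)}{M_u^-(2)}\le b\Big(-\frac{s_i}{s_2}\Big)_++\frac c{\sqrt m}.$$

This condition cannot imply zero test error with $o(d^2)$ examples. To see this, take $w^{(1)}=p_1$, $u^{(1)}=p_2$ and
$$u^{(i)}=\frac c{2\sqrt m}\Big(p_i+\sum_{l\in\mathcal P_s}p_l\Big)\qquad(i\in\mathcal P_s),$$
with all other filters zero. Every detection ratio is at most $c/\sqrt m$. On a positive input, however, $N_W(x)\le1-c(d-2)/(2\sqrt m)$. The test error is therefore at least $1/2$ whenever $m<c^2(d-2)^2/4$. A linear bound requires a direct analysis of the algorithm.

## 5 One Epoch of SGD Has Linear Sample Complexity

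The following is our main result.

**Theorem 5.1.** *Let $m\ge C\delta^{-2}$, $k\ge C\delta^{-2}n$ and $\eta\le1/(km)$. With probability at least $1-\delta$, the network after one epoch satisfies*
$$\Delta\le\frac C{\delta^2}\left(\min\Big\{\frac{\sqrt{nd}}m,\frac n{\sqrt m}\Big\}+\frac1{\sqrt m}\right).$$
*For a balanced distribution, it also satisfies*
$$\Delta\le\frac C{\delta^2}\left(\frac{n\log(nm)}m+\frac1{\sqrt m}\right).$$
*In particular, its test error is zero if $m\ge C\delta^{-4}\min\{\sqrt{nd},n^2\}$. For a balanced distribution, $m\ge C\delta^{-4}n\log n$ suffices.*

The proof is in Appendices A and B. To outline it, consider a filter whose initial weight on the discriminative pattern is in the top $\rho$ fraction of the initialization law. Only about a $\rho$ fraction of the spurious patterns can ever obstruct this filter. By the random walk argument, they do so $O(\rho\sqrt{ndm})$ times in expectation. For $m\le nd$, a fraction of order $\sqrt{m/(nd)}$ of the filters therefore reaches discriminative weight of order $\eta m$. The largest spurious weight of a filter is $O(\eta\sqrt m)$ on average. The ratio of the two total responses is $O(\sqrt{nd}/m)$.

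With this learning rate, no step of the first epoch is skipped. Section 7 treats the rest of training, when skipped steps make the updates depend on the network output.

## 6 One Epoch of SGD Satisfies PSI

We can also prove the hypothesis of the earlier theorem.

**Theorem 6.1.** *Under the conditions on $m,k,\eta$ in Theorem 5.1, the following hold after one epoch, with probability at least $1-\delta$.*

1. *If $m\ge nd$, then $\Delta\le C\delta^{-2}/\sqrt m$.*
2. *If the distribution is balanced, then every detection ratio is at most $C\delta^{-2}\log^3(d/\delta)/\sqrt m$.*

Part 2 is PSI with $b=0$ and polylogarithmic $c$, and it applies to $\mathcal D_u$ and $\mathcal D_{vc}$. Part 1 shows that, for large samples, the bound that PSI requires of each ratio holds for their sum. The proof in Appendix C shows that only a few filters can end up detecting any one spurious pattern.

## 7 SGD Generalizes at a Global Minimum

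**Theorem 7.1.** *Let $\kappa=C\delta^{-2}$. Suppose that $m\ge\kappa nd$, $k\ge\kappa$ and $\eta\le1/(\kappa knd)$. With probability at least $1-\delta$, SGD makes at most $6/(k\eta)$ updates and ends at a network with zero training hinge loss and $\Delta\le1/4$. In particular, this network has zero test error.*

The learning rate may be arbitrarily small, so the sample may be reused arbitrarily often. The proof in Appendix D handles this by a monotonicity property: an example that does not obstruct a filter on its first visit never obstructs it later. Once the margins approach 1, a deterministic potential function controls the remaining updates.

## 8 Lower Bounds

**Theorem 8.1.** *There is an absolute constant $c_0>0$ for which the following hold.*

1. *Let $d=n+1$. There is a distribution such that, for all $m\le c_0d$, all $k$ and all $\eta\le1/(km)$, the test error after one epoch is at least $1/2$ with probability at least $c_0$.*
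2. *For infinitely many $n$, with $d=\Theta(n)$, and every $C\le m\le c_0d^2$, there is a distribution with the following property. For all $k\ge C$ and $\eta\le1/(Cknm)$, with probability at least $c_0$, SGD ends at a global minimum with test error at least $1/(2m)$.*
3. *Consider $\mathcal D_u$ with $d\ge n^4$ and $m\le c_0n/\log n$. For all $k$ and $\eta$, with probability at least $1/2$, every iterate from the first update onward has nonzero test error.*

Parts 1 and 2 show that, for small fixed $\delta$, the worst-case dependence on $d$ in Theorems 5.1 and 7.1 cannot be improved. Part 3 shows that the bound $O(n\log n)$ is optimal for this algorithm up to logarithmic factors, whatever the learning rate and stopping time.

The proofs are in Appendix E. In part 2, a small excess of positive labels leads the network to fit the positive class with spurious detectors. It then fits several rare examples using mostly different filters. A negative test input that combines pieces of these examples activates all those filters at once.

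## 9 Conclusions

For orthogonal patterns, SGD reaches zero test error without any assumption on its inductive bias. Over the learning rates covered by our theorems, its worst-case sample complexity in terms of $d$ is $\Theta(d)$ after one epoch and $\Theta(d^2)$ at convergence.

Our proofs use batch size one, small initialization and label-independent spurious patterns. We have not optimized the constants or the polynomial dependence on $1/\delta$. Larger batches and the exact joint dependence on $n$ and $d$ remain open.

## A Dynamics of the Filters

### A.1 Notations

The *coordinates* of a filter are its dot products with the patterns, divided by $\eta$. We write $z_l$ for the coordinate of $l\in\mathcal P_s$. For a $w$-filter, $z_+$ and $z_-$ are the coordinates of $p_1$ and $p_2$, and the *sign* of an example is $\varepsilon=y$. For a $u$-filter, we exchange $p_1$ and $p_2$ and put $\varepsilon=-y$. An update on $x(A,y)$ acts as follows.

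- If $\varepsilon=1$, the largest of $z_+$ and $(z_l)_{l\in A}$ increases by 1, provided it is positive.
- If $\varepsilon=-1$, the largest of $z_-$ and $(z_l)_{l\in A}$ decreases by 1, provided it is positive.

By (1), all initial coordinates lie in $(-1/4,1/4)$ with probability at least $1-\delta/2$. **All proofs condition on this event.** The initial coordinates remain IID, symmetric and continuous. Almost surely there are no ties or zero coordinates at any time. The *rank* of a coordinate is the probability that an independent initial coordinate exceeds its initial value. Ranks are IID uniform on $(0,1)$, and a coordinate starts positive exactly when its rank is below $1/2$.

The *forced process* makes an update at every step. After $t$ updates we have $|N_W|\le k\eta(t+1/4)$. Hence SGD agrees with the forced process for its first $\lfloor1/(k\eta)\rfloor$ steps.

For a filter, define
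$$r=\max\{0,z_-,\max_{l\in\mathcal P_s}z_l\}.$$
Then $\sum_iM_u^+(i)$ is the sum of $\eta r$ over the $u$-filters, and similarly for $\sum_iM_w^-(i)$.

A filter is *viable* if $z_+(0)>0$, and *locked* if $z_+>r$. A locked filter stays locked and contributes $\eta z_+$ to $M_w^+(1)$ or $M_u^-(2)$.

A step with spurious set $A$ is *blocked by $l\in A$* if, just before the step,
$$z_l=\max_{i\in A}z_i>(z_+)_+.$$
This condition does not involve the current sign. Among the first $t$ steps, let $B(t)$ count the blocked steps and let $T_+(t)$ count those with sign $1$.

The coordinate $z_+$ never decreases, $z_-$ never increases, and a negative coordinate never changes. A spurious coordinate can increase only at a step that it blocks. Consequently,
$$\text{once } z_l<(z_+)_+,\text{ this inequality holds forever.}\tag{2}$$
In the forced process we also have
$$r(t)\le\tfrac14+B(t),\qquad\text{and}\qquad z_+(t)\ge T_+(t)-B(t)\ \text{ for viable filters.}\tag{3}$$

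### A.2 Auxiliary Lemmas

The next three lemmas concern the forced process at times $1\le t\le m$, when the examples $(A_s,y_s)$ are IID.

**Lemma A.1.** *If $U$ is the rank of $z_+$, then $\mathbb E[B(t)\mid U]\le4U\min\{nt,\sqrt{ndt}\}$.*

*Proof.* Condition on the initialization and on $A_1,\dots,A_t$. Let $m_l$ be the number of these sets that contain $l$.

The pattern that blocks a step, if there is one, is determined by the earlier signs. We may therefore generate the signs as follows. Give each pattern its own independent sequence of fair signs. A blocked step reads the next unused sign of its blocking pattern, and unblocked steps read from one further sequence. Let $X^l$ be the walk of partial sums of the sequence of $l$.

At a step blocked by $l$, the coordinate $z_l$ changes by the sign of the step, unless that sign is $-1$ and $z_->z_l$. This exception makes $z_-$ negative, so it occurs at most once. At other steps $z_l$ does not increase. After $j$ steps blocked by $l$, we thus have $z_l\le5/4+X^l_j$. It follows that $l$ blocks at most $\min\{\tau_l,m_l\}$ steps, where $\tau_l$ is the first time that $X^l$ hits $-2$.

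The largest point mass of $X_j^l$ is at most $1/\sqrt{j+1}$. The reflection principle gives
$$\mathbb P(\tau_l>j)=\mathbb P(-2<X^l_j\le2)\le\frac2{\sqrt{j+1}}.$$
Summing over $0\le j<m_l$ yields $\mathbb E\min\{\tau_l,m_l\}\le4\sqrt{m_l}$.

By (2), pattern $l$ blocks no step unless $z_l(0)>z_+(0)$. Given $U$ and the sets, this event has probability $U$. Finally, $\sum_lm_l\le nt$. Integrality gives $\sum_l\sqrt{m_l}\le nt$, and Cauchy–Schwarz gives $\sum_l\sqrt{m_l}\le\sqrt{ndt}$. ∎

**Lemma A.2.** *Let $g_t=\max\{1,\sqrt{qt}\}$. Conditionally on the initialization,*
$$\mathbb E\,e^{(r(t)-1/4)/g_t}\le4nt+2,\qquad \mathbb E\,r(t)\le R_t:=2\min\{\sqrt t,\ g_t\log(4nt+2)\}.$$

*Proof.* Put $h_l=(z_l-1/4)_+$. These quantities start at zero, and $r\le1/4+\max_lh_l$.

Condition on the past and on the current set $A$. Only the largest spurious coordinate in $A$, say $z_l$, can change. If $h_l>0$, then $z_l>z_-$. In that case the new value $h_l'$ equals $(h_l-1)_+$ for sign $-1$ and is at most $h_l+1$ for sign $1$. If $h_l=0$, then $h_l'\le1$ for either sign. Hence every even function $\psi$ that is nondecreasing on $[0,\infty)$ satisfies
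$$\mathbb E\,\psi(h_l')\le\tfrac12\big(\psi(h_l+1)+\psi(h_l-1)\big).$$

Taking $\psi(h)=h^2$ gives $\mathbb E\sum_lh_l(t)^2\le t$. Therefore $\mathbb E\,r(t)\le1/4+\sqrt t$.

Next take $\psi(h)=\cosh(\lambda h)$ with $\lambda=1/g_t$, and write $q_l=\mathbb P(l\in A)$. Since $\cosh\lambda-1\le\lambda^2$ and $q_lt\lambda^2\le1$,
$$\mathbb E\cosh(\lambda h_l(t))\le(1+q_l\lambda^2)^t\le1+2q_lt.$$
Summing the excesses over 1 gives $\mathbb E\cosh(\lambda\max_lh_l(t))\le1+2nt$. The exponential bound follows from $e^x\le2\cosh x$, and Jensen's inequality gives the remaining bound on the mean. ∎

From now on, put
$$\gamma=\max\{1,\sqrt{nm/d}\},\qquad L=\max\{1,n/\gamma\}.$$
Note that $n/\gamma=\min\{n,\sqrt{nd/m}\}$ and $L\le n$.

**Lemma A.3.** *If $m\ge C\delta^{-2}$ and $k\ge C\delta^{-2}n$, then with probability at least $1-\delta/4$, at time $m$,*
$$\min\{M_w^+(1),M_u^-(2)\}\ge\frac{\delta\eta km}{CL}.$$

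*Proof.* Let $\rho=\delta/(4000L)$. Call a filter a *candidate* if the rank of $z_+$ is below $\rho$. A candidate *succeeds* if
$$T_+(m)\ge m/3,\qquad B(m)\le m/12,\qquad r(m)<m/4.$$
By (3), a successful candidate is locked and has $z_+(m)\ge m/4$.

Condition on the initial values of $z_+$ in all filters. Apply Chebyshev's inequality to $T_+$, and Markov's inequality with Lemmas A.1 and A.2 to $B$ and $r$. Each candidate fails with probability at most
$$9/m+48\rho L+8/\sqrt m\le\delta/32.$$
By Markov's inequality, at least half of the $w$-candidates succeed, except with probability $\delta/16$. This step needs no independence between their trajectories.

The number of $w$-candidates is binomial with mean $k\rho$. It is at least $k\rho/2$, except with probability $4/(k\rho)\le\delta/16$. On these two events, $M_w^+(1)\ge\eta k\rho m/16$. The same argument applies to the $u$-filters. ∎

## B Proof of Theorem 5.1

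The first epoch agrees with the forced process. By Lemma A.2 and Markov's inequality, the sum of $r(m)$ over all filters is at most $8kR_m/\delta$, except with probability $\delta/4$. Together with Lemma A.3, this gives
$$\Delta\le\frac{CR_mL}{\delta^2m}.$$
The total failure probability, including the initialization event, is at most $\delta$.

The first bound follows from $R_m\le2\sqrt m$. For a balanced distribution, $g_m\le2\gamma$. If $L=n/\gamma$, then $R_mL\le4n\log(4nm+2)$. If $L=1$, then $R_mL\le2\sqrt m$. This proves the second bound. The stated sample sizes make the respective bounds smaller than 1. ∎

## C Proof of Theorem 6.1

Part 1 follows from Theorem 5.1. For part 2 we may therefore assume $m<nd$. Put $\ell=\log(d/\delta)$.

Each spurious pattern occurs at most $3\gamma^2$ times in expectation. By a Chernoff bound, with probability at least $1-\delta/16$, none occurs more than $\bar m=\lceil C\gamma^2\ell\rceil$ times. For a large constant $C'$, set
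$$\theta=C'\gamma\ell^2/n,\qquad H=C'\gamma\ell.$$

**Exceptional filters.** Fix a filter and use the walks $X^l$ from Lemma A.1, extended by independent signs beyond the entries that are read. Call $l$ a *guard* if its rank is at most $\theta$ and $X^l$ stays nonnegative for $\bar m$ steps. The second event has probability
$$\binom{\bar m}{\lfloor\bar m/2\rfloor}2^{-\bar m}\ge\frac1{2\sqrt{\bar m}}.$$
Given the sets $A_s$, different patterns are guards independently.

Call the filter *exceptional* if $r(m)>H$, or if $\theta<1/2$ and some $A_s$ has no guard. By Lemma A.2, this has probability at most
$$(4nm+2)e^{-(H-1/4)/(2\gamma)}+m\,e^{-\theta(n-1)/(2\sqrt{\bar m})}\le(\delta/d)^6.$$
By Markov's inequality, there are at most $k/d^4$ exceptional filters, except with probability $\delta/16$. Each has $r\le m+1\le d^2$, so their values of $r$ sum to at most $k/n$.

**The other filters.** Suppose that $\theta<1/2$. Consider a nonexceptional filter in which $z_+$ has rank above $\theta$. We claim that $z_+$ never changes and that no guard falls below its initial value.

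Suppose this holds before a step. The step contains a guard, so it is blocked and $z_+$ does not change. All steps so far have been blocked, so each spurious coordinate has changed only at steps that it blocked. After $j\le\bar m$ such steps, a guard satisfies $z_l\ge z_l(0)+X_j^l\ge z_l(0)$. This proves the claim by induction.

In this filter, a coordinate of rank above $\theta$ starts below every guard and never increases. It therefore cannot attain $r(m)$. Thus a nonexceptional filter contributes to the numerator of the detection ratio of $p_i$ only if $z_+$ or the coordinate of $p_i$ has rank at most $\theta$.

Since $k\theta\ge C'\ell^2$, a Chernoff bound shows that at most $8k\theta$ filters have this property, simultaneously for all $i$, except with probability $\delta/16$. If $\theta\ge1/2$, we use the trivial bound $k$ on the number of contributing filters.

Every numerator is consequently at most
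$$\eta\big(8k\min\{1,\theta\}H+k/n\big)\le C\eta k\gamma\ell^3/L.$$
By Lemma A.3 and $\gamma\le\sqrt m$, every ratio is at most $C\ell^3/(\delta\sqrt m)$. The failure probabilities sum to at most $\delta/2+\delta/4+3\delta/16<\delta$. ∎

## D Proof of Theorem 7.1

Set $\alpha=10^{-4}$, $T=\lfloor4(1-12\alpha)/(k\eta)\rfloor$ and $t_1=\min\{m,T\}$. For large $\kappa$ we have $t_1\ge\kappa nd$, $k\eta\le\alpha$ and $k\eta T\ge4-49\alpha$.

### D.1 The First $T$ Steps

Run the forced process for $T$ steps, and let $B_j$ count the blocked steps of filter $j$. By (2), an example that is blocked on a later visit was blocked on its first visit. Hence $B_j(T)\le\lceil T/t_1\rceil B_j(t_1)$. Lemma A.1 gives
$$\mathbb E B_j(T)\le8T/\sqrt\kappa.$$

Each example is visited at most $\lceil T/t_1\rceil$ times, so $T_+(T)$ has mean $T/2$ and variance at most $T^2/t_1$. By Markov's and Chebyshev's inequalities, the following hold together with probability at least $1-\delta/2$:

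- $\sum_{j=1}^{2k}B_j(T)\le\alpha kT$.
- The number of steps with each label is within $\alpha T$ of $T/2$.
- In each of the two groups of filters, the number of viable filters is within $\alpha k$ of $k/2$.

The rest of the proof is deterministic.

Up to time $T$, every coordinate of a viable filter is at most $1/4+T_+(T)$. Every coordinate of a nonviable filter is at most $1/4+B_j(T)$. The total response of either group to any input is thus at most
$$\eta\big(k/4+(1/2+\alpha)^2kT+\alpha kT\big)\le k\eta T(1/4+3\alpha)<1.\tag{4}$$
Therefore SGD agrees with the forced process up to time $T$.

Let $G_+$ and $G_-$ be the sets of viable $w$-filters and $u$-filters with $B_j(T)\le T/8$. By (3), these filters are locked at time $T$. Moreover,
$$|G_\pm|\ge(1/2-9\alpha)k\ge k/4.$$
Let $S_\pm$ be the sum of $\eta z_+$ over $G_\pm$. At time $T$, (3) and (4) give
$$1\ge S_\pm\ge k\eta T\big((1/2-9\alpha)(1/2-\alpha)-\alpha\big)\ge1-37\alpha.\tag{5}$$

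Let $Q$ be the sum of $\eta^2(z)_+^2$ over all coordinates of all filters, omitting $z_+$ for the filters in $G_+\cup G_-$. Let $I_j\le T$ be the number of increments received by the included coordinates of filter $j$.

If the filter is nonviable or belongs to $G_\pm$, then $I_j\le B_j(T)$. Otherwise $I_j\le T\le8B_j(T)$. In both cases $I_j^2\le8TB_j(T)$. The positive parts of the included coordinates have Euclidean norm at most $\sqrt d/4+I_j$. At time $T$, we obtain
$$kQ\le(k\eta)^2d/4+16\alpha(k\eta T)^2\le257\alpha.\tag{6}$$

### D.2 Finishing the Proof

Keep $G_\pm$ fixed, put $\beta=1+k\eta$, and define
$$\Phi=Q+\frac{(\beta-S_+)^2}{|G_+|}+\frac{(\beta-S_-)^2}{|G_-|}.$$
By (5) and (6), $k\Phi\le257\alpha+8(38\alpha)^2<0.03$ at time $T$. We show that no later update increases $\Phi$.

Consider an update on a positive input $x$. The filters in $G_+$ contribute exactly $S_+$ to $N_W(x)$. The update increases $S_+$ by $\eta|G_+|$ and leaves $S_-$ unchanged.

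Any other filter with response $f>0$ and output weight $e\in\{\pm1\}$ changes a coordinate included in $Q$. It changes $Q$ by at most $(f+e\eta)^2-f^2$. Since $N_W(x)<1$, the total change in $Q$ is at most
$$2\eta(1-S_+)+(2k-|G_+|)\eta^2.$$
The second term of $\Phi$ changes by $-2\eta(\beta-S_+)+|G_+|\eta^2$. These two expressions sum to zero. Negative inputs are symmetric.

Thus $k\Phi<0.03$ at all later times, which gives $|\beta-S_\pm|\le0.18$. By Cauchy–Schwarz, the sum of $\eta r$ over either group is at most $\sqrt{kQ}\le0.18$. Hence $\Delta\le0.18/0.82<1/4$.

Each update increases $S_++S_-$ by at least $k\eta/4$, and the total increase after time $T$ is below $1/2$. There are therefore at most $2/(k\eta)$ further updates. Eventually an entire epoch is skipped, which means that the training loss is zero. ∎

## E Proof of Theorem 8.1

### E.1 A Repeated Spurious Set

Suppose that every training set $A_s$ either equals a fixed set $A_0$ or is disjoint from it. For a given filter, let $X_t$ be the sum of the signs of the updates with set $A_0$ up to time $t$. Put
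$$D_t=-\min_{0\le s\le t}X_s,\qquad a_t=X_t+D_t.$$
Such an update with sign $\varepsilon$ changes $a_t$ to $(a_t+\varepsilon)_+$.

Call the filter *$D$-regular* if at least $D+1$ coordinates in $A_0$ start above $\max\{0,z_+,z_-\}$.

**Lemma E.1.** *(i) Every filter satisfies $\max_{l\in A_0}z_l(t)\le a_t+1/4$.*

*(ii) Suppose that the filter is $D_t$-regular and that no update with another set has increased $z_+$. Then $z_+$ is unchanged, and the filter's response to both inputs $x(A_0,\pm1)$ lies in $[\eta a_t,\eta(a_t+1/4)]$.*

*(iii) For fixed $D$, a filter fails to be $D$-regular with probability at most $C(D+1)/n$.*

*Proof.* Only the largest coordinate in $A_0$ can increase, so at most one exceeds $1/4$. Let $h=(\max_{l\in A_0}z_l-1/4)_+$. Sign $1$ increases $h$ by at most 1, and sign $-1$ changes it to $(h-1)_+$. This proves (i).

For (ii), induction on $s\le t$ gives the following state. The $D_s$ initially largest coordinates in $A_0$ are negative. The next one equals its initial value plus $a_s$. The other coordinates in $A_0$, and $z_+$, are unchanged.

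For (iii), we may assume $D\le n/4$. The probability that $z_+$ or $z_-$ is among the largest $D+1$ of the $n+1$ relevant coordinates is at most $2(D+1)/(n+1)$. By Chebyshev's inequality, at most $D$ coordinates in $A_0$ are positive with probability at most $C/n$. ∎

### E.2 Proof of Part 1

Take $A=A_0=\mathcal P_s$ always. All steps of the first epoch are updates. Let $X$ be the walk of the labels, and let $a^w,a^u$ be the values of $a_m$ for the two groups. Then
$$a^w-a^u=2X_m-\max_sX_s-\min_sX_s\ge2X_m-\max_sX_s.$$

The event $\mathcal E=\{a^w-a^u\ge\sqrt m/2\}$ holds whenever $X_m\ge\sqrt m$ and $\max_sX_s<1.5\sqrt m$. By reflection and the central limit theorem, for a standard normal $Z$,
$$\liminf_{m\to\infty}\mathbb P(\mathcal E)\ge\mathbb P(Z\ge1)-2\mathbb P(Z\ge1.5)>0.02.$$
Also, $\mathcal E$ holds when all labels are positive. Its probability is therefore bounded below by a positive constant, uniformly in $m$.

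Let $k'$ count the filters that are not $D_m$-regular for their group's value of $D_m$. Doob's inequality gives $\mathbb ED_m\le2\sqrt m$, so $\mathbb Ek'\le Ck\sqrt m/n$. Hence $k'<k/(4\sqrt m)$, except with probability $Cm/n$. On this event and $\mathcal E$, Lemma E.1 gives
$$N_W(x(A_0,-1))/\eta\ge k(a^w-a^u-1/4)-k'm>0.$$
All negative inputs are then misclassified. Taking $c_0$ small completes the proof. ∎

### E.3 Proof of Part 2

**The distribution.** Let $J=100$ and $n-1=J^2s$ for an integer $s$. Partition the spurious patterns into:

- a set $A_0$ of size $n-1$;
- sets $K_i$ of size $s$, for $1\le i\le J^2$;
- sets $F_{ij}$ of size $n-1-s$, for $1\le i\le J^2$ and $1\le j\le J$.

Thus $d=\Theta(n)$. Put $A_{ij}=K_i\cup F_{ij}$ and $K=\bigcup_iK_i$. Give each $A_{ij}$ and $K$ probability $1/m$, and give $A_0$ the remaining probability. We show that $x(K,-1)$ is misclassified.

**The sample.** With probability bounded below by a positive constant, $K$ does not occur and each $A_{ij}$ occurs exactly once, with label $1$. Condition on this and on the positions of these examples.

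The remaining labels are independent and fair. For $m\ge C$, their sum is at least $\sqrt m$ with probability at least $1/8$. By Kolmogorov's inequality, their partial sums in the order of epoch $e$ go below $-(e+16)\sqrt m$ with probability at most $(e+16)^{-2}$. These probabilities sum to at most $1/16$ over $e\ge1$.

We may therefore assume, with constant probability, that the labels of the $A_0$-steps sum to at least $\sqrt m$ in each epoch, and that their running sum over all epochs never falls below $-D$, where $D=\lceil17\sqrt m\rceil$.

**The initialization.** Call a $w$-filter *ordinary* if it is $D$-regular and each $K_i$ has a coordinate that starts above $(z_+)_+$. Put $\rho=1/(4(21+3J^3))$. For small $c_0$ and $k\ge C$, the following hold together with probability at least $1/2$.

(a) At least $k/4$ of the $u$-filters are viable.

(b) At most $\rho k$ of the $w$-filters are not ordinary.

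(c) For each $i$, at most $2k/J$ of the $w$-filters have, for some $j$, their largest initial coordinate of $A_{ij}$ in $K_i$.

(d) For each $i,j$, at least $k/(3J^2)$ of the $w$-filters have their largest initial coordinate of $K\cup F_{ij}$ in $K_i$.

Indeed, the corresponding probabilities for one filter are $1/2$, at most $C(D+1)/n\le\rho/2$, at most $1/J$, and at least $1/(2J^2)$. Chebyshev's inequality applies to this constant number of binomial counts. By (b), at least $k/(4J^2)$ of the filters in (d) are ordinary.

**The $u$-filters.** Put $H=1/(k\eta)\ge Cnm$. The first $t_0=nm$ steps are all updates. For a $u$-filter, consider
$$V=(\lceil z_-\rceil)_++\sum_{l\in A_0}(\lceil z_l\rceil)_+.$$
Initially $V\le n$. While $V>0$, a positive $A_0$-update lowers it by 1, a negative update raises it by at most 1, and no other update raises it. The value zero is absorbing. The labels of the $A_0$-steps up to $t_0$ sum to at least $n$, so $V=0$ from then on.

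After $t_0$, the $u$-filters therefore do not respond to $x(A_0,1)$. Each negative update increases
$$S:=\eta\sum_{u\text{-filters}}(z_+)_+$$
by at least $k\eta/4$. At no time does a $u$-coordinate in $K$ or $F_{ij}$ increase.

**Counting updates.** Let $X_t$ and $a_t$ refer to the $w$-filters, and let $t^*$ be the first time with $X_t<-D$. Before $t^*$, Lemma E.1(ii) applies to the ordinary filters, since their coordinates in each $K_i$ never decrease. We derive bounds that hold before $t^*$.

Up to time $t_0$ we have $a_t\le H$ and $S\le1$. After $t_0$, a positive $A_0$-update requires $k\eta a_t/2<1$. Thus $a_t\le2H+1$ throughout.

By Lemma E.1(i), a negative update requires $S<1+k\eta(2H+5/4)$. Hence $S\le4$ throughout. It follows that there are at most $t_0+16H\le17H$ negative updates. Since $X_t\le a_t$, there are at most $20H$ positive $A_0$-updates.

Let $T_{ij}$ count the updates on $A_{ij}$. Each one increases the response of every ordinary filter to $x(A_{ij},1)$ by $\eta$, and these responses never decrease. The total $u$-response to this input is at most $k\eta/4$. Hence $T_{ij}\le3H$.

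All $w$-coordinates are therefore at most $(21+3J^3)H$. By (b), the filters that are not ordinary contribute at most $1/4$ to the total $w$-response on any input.

**Convergence.** If a positive $A_0$-step is skipped before $t^*$, then
$$k\eta(a_t+1/4)+1/4\ge1.$$
At that time $X_t\ge a_t-D\ge2m$.

Suppose that $t^*$ is finite. If no positive $A_0$-step was skipped before it, the sample event gives $X_{t^*}\ge-D$. Otherwise, consider the last such skipped step. The labels of the $A_0$-steps in any time interval sum to at least $-2m$, because full epochs have positive sum. Skipped negative steps can only increase $X$ relative to this sum, so $X_{t^*}\ge0$. Both cases contradict the definition of $t^*$.

Thus $t^*=\infty$. The number of updates is finite, and SGD ends with zero training loss.

**The test input.** Fix $i$, put $\tau_i=\sum_jT_{ij}$, and choose $j$ with $T_{ij}\le\tau_i/J$. An ordinary filter that is not counted in (c) for this $i$ never increases a coordinate in $K_i$. Its response to $x(A_{ij},1)$ is at most $\eta(1/4+T_{ij})$. Every other ordinary filter has response at most $\eta(1/4+\tau_i)$. Zero loss implies
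$$1\le\tfrac14+k\eta\big(\tfrac14+3\tau_i/J\big),$$
so $\tau_i\ge JH/5$.

Now consider an ordinary filter counted in (d) for a pair $(i,j)$. Every update on $A_{ij}$ increases its initially largest coordinate in $K$. Summing over filters and pairs, the total $w$-response to $x(K,-1)$ is at least
$$\frac{k\eta}{4J^2}\sum_i\tau_i\ge\frac J{20}=5.$$
The total $u$-response is at most $S+k\eta/4<5$. Hence $x(K,-1)$, which has probability $1/(2m)$, is misclassified. ∎

### E.4 Proof of Part 3

Since $d\ge n^4$, the training sets $A_1,\dots,A_m$ are pairwise disjoint with probability at least $0.9$. Condition on such sets.

Here call a filter *ordinary* if every $A_i$ has a coordinate that starts above $(z_+)_+$. Let $\theta=2\log n/(n-1)$, which is below $1/2$ when $c_0$ is small. A filter is ordinary if $z_+$ has rank above $\theta$ and every $A_i$ contains a coordinate of rank at most $\theta$. It therefore fails to be ordinary with probability at most
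$$\theta+m(1-\theta)^{n-1}\le C\log n/n.$$
By Markov's inequality, the number $k'$ of such filters is at most $k/(4m)$ with probability at least $0.9$.

In an ordinary filter, the coordinates of a training set with sign $1$ never decrease, by disjointness. Hence $z_+$ never increases.

At any time from the first update onward, let example $i$ be the one with the most updates, say $T\ge1$. By symmetry, assume that $y_i=1$, and consider $x(A_i,-1)$. Each ordinary $w$-filter responds with at least $\eta T$. Each ordinary $u$-filter responds with at most $\eta/4$, and each remaining $u$-filter with at most $\eta(1/4+mT)$. Therefore
$$N_W(x(A_i,-1))/\eta\ge(k-k')T-k/4-k'mT\ge kT/2-k/4>0.$$
This input is in the support of $\mathcal D_u$ and is misclassified. Including the initialization event, the probability is at least $0.8(1-\delta/2)>1/2$. ∎
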